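\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\UU}{\mathcal U}
\newcommand{\dual}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{A Short Proof of a Corrected Maximum Principle for the Stochastic Navier-Stokes Equations Stopped at an Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 We study the control problem of Benner and Trautwein for the stochastic Navier-Stokes equations with linear multiplicative noise, in which the tracking cost is stopped when the velocity leaves a ball.
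 Their main theorem expresses the optimal control as a projection of the adjoint state.
 We show by an explicit example on the unit disc that this theorem is false as stated.
 We then give a short proof of a corrected optimality condition, which needs no additional assumption and contains one more term, caused by the motion of the exit time.
 The projection formula follows, with the sign inside the projection, if small perturbations of size $\theta$ delay the exit with probability $o(\theta)$.
 Their existence theorem for the adjoint equation and their duality principle are proved in full.
 The argument transposes a single convolution operator and uses no approximation scheme.
\end{abstract}

\section{Introduction}

This paper is concerned with first order conditions for the control of a viscous incompressible fluid subject to random forces.
The goal is to steer the velocity $y$ towards a prescribed field by a distributed force $u$, taken from a closed convex set $U$.

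In two dimensions, such problems can be posed on a fixed time interval, see for instance \cite{CC}.
In three dimensions, optimal controls exist within classes of possibly nonunique solutions \cite{CG}, while unique solutions are known only locally in time.
Benner and Trautwein \cite{BT0,BT} therefore stop the tracking cost at the time $\tau^u$ at which the local mild solution leaves a given ball.
Tahraoui and Cipriano \cite{TC} use a cost of the same kind for third grade fluids.
The main result of \cite{BT}, Theorem~10 there, asserts that the optimal control satisfies
\begin{equation}\label{claimed}
 \overline u = -P_U\left(F^*A^{-2\beta}p\right),
\end{equation}
where $P_U$ is the projection onto $U$, $F$ is the control operator, $A$ is the Stokes operator and $p$ solves a backward SPDE.
All our references to \cite{BT} are to the arXiv version of October 2018.

\emph{This statement cannot be proved at full strength, because it is false.}
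Its proof relies on \cite[Lemma~9]{BT}, which is stated without proof and asserts that $\Prob(\tau^{u+\theta v}\neq\tau^u)=o(\theta)$.
However, a trajectory that crosses a sphere transversally will in general cross it at a different time after a perturbation.
In Theorem~\ref{counterexample}, all assumptions of \cite{BT} hold, the optimal control is unique and nonzero, and the right hand side of (\ref{claimed}) is zero.
That example has no noise; Proposition~\ref{noisy} gives one with nonzero multiplicative noise.

Our positive results are the following.
Theorem~\ref{duality} and Proposition~\ref{regularity} contain the existence theorem for the adjoint equation and the duality principle \cite[Theorems~8 and~9]{BT}, with no additional assumption.
Theorem~\ref{main} gives a necessary optimality condition with an exit time term, again with no additional assumption.
It also gives the projection formula $\overline u=P_U(-F^*A^{-2\beta}p)$ under condition (\ref{nodelay}), a one-sided form of the assertion of \cite[Lemma~9]{BT}, required at the optimal control only.
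Thus we obtain the formula in every case in which that assertion is true.
It agrees with (\ref{claimed}) if $U=-U$.
Theorems~\ref{duality} and~\ref{main} do not need the restrictions $\alpha<\frac12$ and $\gamma+\delta<\frac12$ that \cite{BT} places on the exponents of Section~\ref{sec:prelim}, so they also cover the enstrophy cost $\gamma=\frac12$.

The proof in \cite{BT} solves the linearized equation, differentiates the state by means of fourth moment estimates, solves the backward equation by Picard iteration, and approximates both linear equations by resolvents in order to apply It\^o's formula.
The treatment in \cite{TC} has similar stages and uses Galerkin approximations.
We need none of these steps.
We write the state equation in terms of one convolution operator $K$ and observe that the backward equation is governed by its transpose.
One norm estimate for $K$ then solves both equations.
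We apply the resulting duality directly to the difference of two states, so that the state is never differentiated.

The underlying ideas are not new.
Adjoint states defined by duality go back to Bismut \cite{Bis} and are the basis of the transposition method of L\"u and Zhang \cite{LZ}.
Closest to Section~\ref{sec:adjoint} is the work of Dokuchaev \cite[Section~5]{Dok}, who solves linear backward parabolic equations by factoring the forward solution operator and taking adjoints.
The use of martingale representation for mild backward equations follows Hu and Peng \cite{HP}.
Cesari and Zheng \cite{CZ} showed, for a finite dimensional liquidation problem, that a control dependent terminal time adds a term to the maximum principle and that the usual principle can fail.
Our exit time term is the analogue of theirs.

Section~\ref{sec:prelim} fixes the notation and estimates $K$.
Section~\ref{sec:state} introduces the state and the cost functional.
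Section~\ref{sec:adjoint} treats the adjoint equation and the duality principle.
The optimality conditions and the counterexamples are in Section~\ref{sec:control}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional Background}

Let $\mathcal D\subset\mathbb R^n$, $n\geq2$, be a smooth bounded domain.
Let $H$ be the closure in $(L^2(\mathcal D))^n$ of the divergence free test functions, $\Pi$ the orthogonal projection onto $H$, and $A=-\Pi\Delta$ the Stokes operator with Dirichlet boundary condition.
There is an orthonormal basis $(e_k)$ of $H$ with $Ae_k=\lambda_ke_k$ and $0<\lambda_1\leq\lambda_2\leq\dots$.
For $s\in\mathbb R$, let $H_s$ be the Hilbert space of formal sums $x=\sum_kx_ke_k$ with
\[
 |x|_s^2=\sum_k\lambda_k^{2s}x_k^2<\infty.
\]
Thus $H_s=D(A^s)$ for $s\geq0$, and the pairing $\langle x,z\rangle=\sum_kx_kz_k$ identifies $H_{-s}$ with the dual of $H_s$.
Since $a^re^{-a}\leq1$ for $a>0$ and $r\in[0,1]$, we have
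\begin{equation}\label{smoothing}
 |e^{-At}x|_{s+r}\leq t^{-r}|x|_s,\qquad t>0,\quad r\in[0,1].
\end{equation}
We fix $T>0$, $m\in\mathbb N$ and exponents $\alpha\in(0,1)$, $\delta\in[0,1)$, $\beta,\gamma\in[0,\alpha]$ such that
\begin{equation}\label{exponents}
 \tfrac12<\alpha+\delta<1,\qquad \delta+2\alpha\geq\tfrac n4+\tfrac12,\qquad \alpha-\beta<\tfrac12.
\end{equation}
These are the conditions under which the control problem is posed in \cite{BT}.
For such exponents, the estimate of Giga and Miyakawa \cite[Lemma~2.2]{GM} states that $B(x,z)=\Pi(x\cdot\nabla)z$ extends to a bilinear map on $H_\alpha\times H_\alpha$ with
\begin{equation}\label{bilinear}
 |B(x,z)|_{-\delta}\leq C|x|_\alpha|z|_\alpha.
\end{equation}
We write $B'(x)w=B(x,w)+B(w,x)$.

Let $\pi$ be the radial retraction of $H_\alpha$ onto its closed ball of radius $m+1$, and set $N(x)=B(\pi x,\pi x)$.
By (\ref{bilinear}), the map $N\colon H_\alpha\to H_{-\delta}$ is bounded and Lipschitz continuous.
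Moreover,
\begin{equation}\label{remainder}
 |N(x+w)-N(x)-B'(x)w|_{-\delta}\leq C|w|_\alpha\min\{1,|w|_\alpha\}\qquad\text{if }|x|_\alpha\leq m.
\end{equation}
Indeed, the left hand side equals $|B(w,w)|_{-\delta}$ if $|w|_\alpha\leq1$, and it is always at most $C|w|_\alpha$.

\subsection{Stochastic Processes and the Convolution Operator}

Let $W$ be a Q-Wiener process in $H$.
As in \cite{BT}, the filtration $(\mathcal F_t)_{t\in[0,T]}$ is the augmented filtration generated by $W$.
Let $\mathcal L_s$ be the space of Hilbert-Schmidt operators from $Q^{1/2}(H)$ to $H_s$.
An element $g\in\mathcal L_s$ has coordinates $g_k=\langle g(\cdot),e_k\rangle$ in the dual of $Q^{1/2}(H)$, whose inner product we denote by a dot.
The pairing $\langle g,\Phi\rangle=\sum_kg_k\cdot\Phi_k$ identifies $\mathcal L_{-s}$ with the dual of $\mathcal L_s$.

Apart from elementary It\^o calculus, we use two standard results.
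Every real $X\in L^2(\Omega,\mathcal F_T)$ has a unique representation $X=\E X+\int_0^T\psi\,dW$ with $\psi$ predictable and square integrable \cite[Theorem~2.5]{GaM}.
The stochastic convolution of a contraction semigroup on a Hilbert space with a square integrable predictable integrand has a continuous version \cite[Theorem~6.10]{DZ}.

For a Hilbert space $E$, let $\LL(E)$ be the space of predictable processes in $L^2(\Omega\times(0,T);E)$.
We set
\[
 \XX=\LL(H_{-\delta})\times\LL(\mathcal L_\alpha),\qquad \YY=\LL(H_\alpha).
\]
Under the pairing $\dual{\cdot}{\cdot}=\E\int_0^T\langle\cdot,\cdot\rangle\,dt$, summed over the components, the dual spaces are
\[
 \XX'=\LL(H_\delta)\times\LL(\mathcal L_{-\alpha}),\qquad \YY'=\LL(H_{-\alpha}).
\]
The symbol $\top$ denotes transposition with respect to the above pairings.
For $\kappa>0$, we also use the equivalent norms $\|x\|_\kappa=\|e^{-\kappa t}x\|$ on $\XX$ and $\YY$.
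Define
\[
 K(f,g)(t)=\int_0^te^{-A(t-s)}f(s)\,ds+\int_0^te^{-A(t-s)}g(s)\,dW(s).
\]

\begin{lemma}\label{convolution}
 The operator $K\colon\XX\to\YY$ is bounded, and its norm $\varepsilon_\kappa$ with respect to $\|\cdot\|_\kappa$ tends to zero as $\kappa\to\infty$.
 If $\sigma$ is a stopping time and $\chi=\mathbf 1_{(0,\sigma]}$, then $\chi K=\chi K\chi$.
\end{lemma}

\begin{proof}
 By (\ref{smoothing}) and Young's convolution inequality,
 \[
  \|K(f,0)\|_\kappa\leq\|f\|_\kappa\int_0^\infty e^{-\kappa t}t^{-\alpha-\delta}dt=C\kappa^{\alpha+\delta-1}\|f\|_\kappa.
 \]
 By the It\^o isometry and Fubini's theorem,
 \[
  \|K(0,g)\|_\kappa^2\leq\E\int_0^Te^{-2\kappa t}\int_0^t\|g(s)\|_{\mathcal L_\alpha}^2ds\,dt\leq\frac1{2\kappa}\|g\|_\kappa^2.
 \]
 The $k$-th coordinate of $K(f,g)(t)$ is $e^{-\lambda_kt}\int_0^te^{\lambda_ks}(f_k\,ds+g_k\,dW)$.
 For $t\leq\sigma$, it does not change if $(f,g)$ is multiplied by $\chi$.
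\end{proof}

\section{The Stochastic Navier-Stokes Equations and the Control Problem}\label{sec:state}

Let $F\colon H_\beta\to H_\beta$ and $G\colon H\to\mathcal L_\alpha$ be bounded linear operators, and let $\xi\in L^2(\Omega;H_\alpha)$ be $\mathcal F_0$-measurable.
The controls belong to the Hilbert space $\UU=\LL(H_\beta)$, with inner product $(\cdot,\cdot)_{\UU}$.
Measurable adapted controls give the same space, since they agree almost everywhere with predictable ones.
The state equation is
\[
 dy=-[Ay+B(y,y)-Fu]\,dt+Gy\,dW,\qquad y(0)=\xi.
\]
Its solution matters only until it leaves the ball of radius $m$ in $H_\alpha$.
We may therefore replace $B(y,y)$ by $N(y)$ and consider
\begin{equation}\label{state}
 y^u=e^{-At}\xi+K\big(Fu-N(y^u),\,Gy^u\big),\qquad
 \tau^u=\inf\{t\in(0,T):|y^u(t)|_\alpha>m\}\wedge T.
\end{equation}

\begin{lemma}\label{statelemma}
 For every $u\in\UU$, equation (\ref{state}) has a unique solution $y^u\in\YY$.
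 It has a version with continuous paths in $H_\alpha$, and
 \begin{equation}\label{lipschitz}
  \|y^{u+v}-y^u\|_{\YY}\leq C\|v\|_{\UU}\qquad\text{for all }u,v\in\UU.
 \end{equation}
\end{lemma}

\begin{proof}
 For large $\kappa$, Lemma~\ref{convolution} shows that the right hand side of the equation is a contraction in $y^u$, uniformly in $u$, and is Lipschitz continuous in $u$.
 This gives existence, uniqueness and (\ref{lipschitz}).
 The convolution of the semigroup with $N(y^u)$ is continuous in $H_\alpha$ because $N$ is bounded and $t^{-\alpha-\delta}\in L^1(0,T)$.
 The one with $Fu$ is continuous because $t^{\beta-\alpha}\in L^2(0,T)$.
 The stochastic convolution has a continuous version by the result quoted above.
\end{proof}

\begin{remark}
 In \cite{BT}, the local mild solution and its exit time $\tau^u_m$ are defined through the solution $\tilde y$ of the equation truncated at radius $m$ instead of $m+1$.
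 This makes no difference.
 Let $\sigma$ be either $\tau^u$ or $\tau_m^u$, and let $\chi=\mathbf 1_{(0,\sigma]}$.
 On $(0,\sigma]$, one of the two processes lies in the ball of radius $m$, where the two truncated nonlinearities coincide.
 Both nonlinearities are Lipschitz continuous, so Lemma~\ref{convolution} yields $\|\chi(y^u-\tilde y)\|_\kappa\leq C\varepsilon_\kappa\|\chi(y^u-\tilde y)\|_\kappa$.
 Hence $y^u=\tilde y$ up to the later of the two exit times, and so $\tau^u=\tau^u_m$.
\end{remark}

Let $y_d\in L^2(0,T;H_\gamma)$ be deterministic, and let $U\subset\UU$ be closed, bounded and convex with $0\in U$.
The cost functional, called $J_m$ in \cite{BT}, is
\[
 J(u)=\frac12\,\E\int_0^{\tau^u}|y^u(t)-y_d(t)|_\gamma^2\,dt+\frac12\|u\|_{\UU}^2.
\]
An optimal control is a minimizer of $J$ on $U$.
We make no general claim about its existence or uniqueness.

\section{The Adjoint Equation}\label{sec:adjoint}

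We first identify the transpose of $K$.

\begin{lemma}\label{transpose}
 Let $h\in\YY'$.
 A pair $(p,\Phi)\in\XX'$ satisfies
 \begin{equation}\label{backward}
  p(t)=\int_t^Te^{-A(s-t)}h(s)\,ds-\int_t^Te^{-A(s-t)}\Phi(s)\,dW(s)
 \end{equation}
 in $H_{-\alpha}$, almost surely for almost every $t$, if and only if $(p,\Phi)=K^\top h$.
 In that case $p$ has a version with continuous coordinates, for which (\ref{backward}) holds for every $t$.
\end{lemma}

\begin{proof}
 Fix $k$ and set $X=\int_0^Te^{-\lambda_ks}h_k\,ds$.
 The $k$-th coordinate of (\ref{backward}) reads
 \[
  e^{-\lambda_kt}p_k(t)+\int_0^te^{-\lambda_ks}h_k\,ds=X-\int_t^Te^{-\lambda_ks}\Phi_k\,dW.
 \]
 The left hand side is adapted, so this holds exactly when both sides equal $\E[X|\mathcal F_t]$.
 By the martingale representation of $X$, there is exactly one square integrable predictable solution $(p_k,\Phi_k)$.
 Its continuous version satisfies
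 \[
  dp_k=(\lambda_kp_k-h_k)\,dt+\Phi_k\,dW,\qquad p_k(T)=0.
 \]
 Now let $(f,g)\in\XX$ have only a $k$-th coordinate.
 Then $K(f,g)=w_ke_k$, where $w_k(0)=0$ and $dw_k=(f_k-\lambda_kw_k)\,dt+g_k\,dW$.
 The product rule for real It\^o processes gives
 \[
  \E\int_0^Tw_kh_k\,dt=\E\int_0^T(f_kp_k+g_k\cdot\Phi_k)\,dt.
 \]
 Here the stochastic integrals have mean zero because $\sup_t|w_k|$ and $\sup_t|p_k|$ are square integrable.
 The left hand side equals $\dual{(f,g)}{K^\top h}$.
 So for every $k$, the unique solution of the $k$-th equation is the $k$-th coordinate of $K^\top h$.
\end{proof}

Fix $u\in\UU$ and write $y=y^u$, $\tau=\tau^u$ and $\chi=\mathbf 1_{(0,\tau]}$.
Define $M\colon\YY\to\XX$ and $\ell\in\YY'$ by
\[
 Mw=\chi\big(-B'(y)w,\,Gw\big),\qquad \ell=\chi A^{2\gamma}(y-y_d).
\]
The operator $M$ acts pointwise in $(t,\omega)$, and $|y|_\alpha\leq m$ on $(0,\tau]$.
By (\ref{bilinear}), we have $\|Mw\|_\kappa\leq C\|w\|_\kappa$ with $C$ independent of $\kappa$.

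\begin{definition}\label{adjointdef}
 A pair $(p,\Phi)\in\XX'$ solves the adjoint equation at $u$ if (\ref{backward}) holds with
 \begin{equation}\label{driver}
  h=M^\top(p,\Phi)+\ell=\chi\left[-B'(y)^\top p+G^\top\Phi+A^{2\gamma}(y-y_d)\right].
 \end{equation}
\end{definition}

This is the backward SPDE of \cite[Section~5]{BT}, where the pair is called $(z_m^*,\Phi_m)$ and the transposes are written as $B'(y)^\top p=A^{2\alpha}B_\delta^*(y,A^\delta p)$ and $G^\top\Phi=G^*(A^{-2\alpha}\Phi)$.
Every mild solution in the sense of \cite{BT} is a solution in the sense of Definition~\ref{adjointdef}.

\begin{theorem}\label{duality}
 Assume (\ref{exponents}).
 The adjoint equation at $u$ has a unique solution $(p,\Phi)\in\XX'$, and this solution vanishes after $\tau$.
 If $w\in\YY$ and $f\in\LL(H_{-\delta})$ satisfy
 \begin{equation}\label{linear}
  \chi w=\chi K\big(Mw+(f,0)\big),
 \end{equation}
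 then
 \begin{equation}\label{dualityeq}
  \E\int_0^\tau\langle A^\gamma(y-y_d),A^\gamma w\rangle\,dt=\dual{w}{\ell}=\dual{f}{p}.
 \end{equation}
\end{theorem}

\begin{proof}
 By Lemma~\ref{convolution}, the operator $MK$ has norm less than one for large $\kappa$.
 Hence $I-MK$ is invertible on $\XX$, and its transpose $I-K^\top M^\top$ is invertible on $\XX'$.
 By Lemma~\ref{transpose}, the adjoint equation is equivalent to $(I-K^\top M^\top)(p,\Phi)=K^\top\ell$, so it has a unique solution.
 Transposing $\chi K=\chi K\chi$ gives $K^\top\chi=\chi K^\top\chi$.
 Since $h=\chi h$, the pair $(p,\Phi)=K^\top h$ vanishes after $\tau$.
 Finally, by (\ref{driver}), $h=\chi h$ and (\ref{linear}),
 \[
  \dual{Mw}{(p,\Phi)}+\dual{w}{\ell}=\dual{w}{h}=\dual{Mw+(f,0)}{K^\top h}=\dual{Mw}{(p,\Phi)}+\dual{f}{p}.\qedhere
 \]
\end{proof}

For $f=Fv$, equation (\ref{linear}) is the linearized Navier-Stokes equation up to time $\tau$, and (\ref{dualityeq}) is the duality principle \cite[Theorem~9]{BT}.
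The next result is not used later.
It shows that, for the exponents admitted in \cite[Theorem~8]{BT}, our solution has all the integrability required there.

\begin{proposition}\label{regularity}
 If, in addition, $\alpha<\frac12$ and $\gamma+\delta<\frac12$, then $\Phi\in\LL(\mathcal L_0)$ and $\E\sup_{t\in[0,T]}|p(t)|_\delta^2<\infty$.
\end{proposition}

\begin{proof}
 Since $t^{-2\alpha}\in L^1(0,T)$, the It\^o isometry and (\ref{smoothing}) give $|\dual{g}{\Phi}|=|\dual{K(0,g)}{h}|\leq C\|g\|_{\LL(\mathcal L_0)}$ for all $g\in\LL(\mathcal L_\alpha)$.
 Hence $\Phi\in\LL(\mathcal L_0)$.

 Write $h=\tilde h-\chi B'(y)^\top p$ with $\tilde h\in\LL(H_{-\gamma})$, and let $a(t)=|p(t)|_\delta\in[0,\infty]$.
 Conditioning (\ref{backward}) on $\mathcal F_t$ and using (\ref{smoothing}) and $t^{-\gamma-\delta}\in L^2(0,T)$, we find
 \[
  a(t)\leq\E\Big[Z+\int_t^T\rho(s-t)a(s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad
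  \rho(t)=Ct^{-\alpha-\delta},\quad Z=C\|\tilde h\|_{L^2(0,T;H_{-\gamma})}.
 \]
 As in the proof of the singular Gronwall lemma \cite[Lemma~7.1.1]{Hen}, we insert this inequality into itself repeatedly.
 This multiplies $Z$ by a constant and replaces $\rho$ by its convolution power $C_jt^{j(1-\alpha-\delta)-1}$, which is bounded on $(0,T)$ for large $j$.
 Thus $a(t)\leq C\,\E[Z+\int_0^Ta\,ds\,|\,\mathcal F_t]$, and the right hand side is a square integrable martingale.
 The coordinates of $p$ are continuous, so $a$ is lower semicontinuous and its supremum may be taken over rational times.
 Doob's inequality completes the proof.
\end{proof}

\section{Characterization of the Optimal Controls}\label{sec:control}

\subsection{The Maximum Principle}

Let $F^*$ be the Hilbert space adjoint of $F$ in $H_\beta$.
For $u,v\in\UU$, with $(p,\Phi)$ the solution of the adjoint equation at $u$, we set
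\[
 q^u=F^*A^{-2\beta}p\in\UU,\qquad
 R(u,v)=\frac12\,\E\int_{\tau^u}^{\tau^{u+v}}|y^{u+v}(t)-y_d(t)|_\gamma^2\,dt.
\]
Then $\dual{Fv}{p}=(q^u,v)_{\UU}$.
The integral in $R$ is oriented, so it is nonpositive where $\tau^{u+v}\leq\tau^u$.
Elsewhere it is bounded by a constant, because $|y^{u+v}|_\alpha\leq m$ before $\tau^{u+v}$ and $y_d$ is deterministic.
Therefore
\begin{equation}\label{exitbound}
 R(u,v)\leq C\,\Prob(\tau^{u+v}>\tau^u).
\end{equation}

\begin{proposition}\label{expansion}
 For every $u\in\UU$, we have
 \[
  J(u+v)-J(u)=(u+q^u,v)_{\UU}+R(u,v)+o(\|v\|_{\UU})\qquad\text{as }v\to0\text{ in }\UU.
 \]
\end{proposition}

\begin{proof}
 Let $y=y^u$, $w=y^{u+v}-y$ and $r=\chi[N(y+w)-N(y)-B'(y)w]$.
 Subtracting the two state equations and using $\chi K=\chi K\chi$, we see that $w$ satisfies (\ref{linear}) with $f=Fv-r$.
 We expand the squares in $J$ and apply (\ref{lipschitz}) and (\ref{dualityeq}) to get
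 \begin{align*}
  J(u+v)-J(u)-R(u,v)&=\dual{w}{\ell}+(u,v)_{\UU}+O(\|v\|_{\UU}^2)\\
  &=(u+q^u,v)_{\UU}-\dual{r}{p}+O(\|v\|_{\UU}^2).
 \end{align*}
 By (\ref{remainder}), the Cauchy-Schwarz inequality and (\ref{lipschitz}),
 \[
  |\dual{r}{p}|\leq C\|v\|_{\UU}\Big(\E\int_0^T|p|_\delta^2\min\{1,|w|_\alpha^2\}\,dt\Big)^{1/2}.
 \]
 As $v\to0$, the function $|w|_\alpha$ tends to zero in measure on $\Omega\times(0,T)$.
 So the last factor tends to zero by dominated convergence.
\end{proof}

Recall that the projection $P_U$ of $\UU$ onto $U$ is characterized as follows.
For $\overline u\in U$ and $q\in\UU$,
\begin{equation}\label{projection}
 \overline u=P_U(-q)\quad\Longleftrightarrow\quad(\overline u+q,u-\overline u)_{\UU}\geq0\ \text{ for all }u\in U.
\end{equation}

\begin{theorem}\label{main}
 Assume (\ref{exponents}).
 Let $\overline u$ be a local minimizer of $J$ on $U$, and let $(p,\Phi)$ solve the adjoint equation at $\overline u$.
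 \begin{itemize}
  \item[(i)] For every $u\in U$,
  \begin{equation}\label{corrected}
   \big(\overline u+F^*A^{-2\beta}p,\,u-\overline u\big)_{\UU}+\liminf_{\theta\downarrow0}\frac{R(\overline u,\theta(u-\overline u))}{\theta}\geq0.
  \end{equation}
  \item[(ii)] Suppose that
  \begin{equation}\label{nodelay}
   \liminf_{\theta\downarrow0}\frac1\theta\,\Prob\big(\tau^{\overline u+\theta(u-\overline u)}>\tau^{\overline u}\big)=0\qquad\text{for every }u\in U,
  \end{equation}
  which is the case, for instance, if $\tau^{\overline u}=T$ almost surely.
  Then, almost everywhere on $\Omega\times(0,T)$,
  \begin{equation}\label{formula}
   \overline u=P_U\big(-F^*A^{-2\beta}p\big).
  \end{equation}
 \end{itemize}
\end{theorem}

\begin{proof}
 For small $\theta>0$, we have $J(\overline u+\theta(u-\overline u))-J(\overline u)\geq0$.
 Insert Proposition~\ref{expansion}, divide by $\theta$ and take the lower limit to obtain (i).
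 Under (\ref{nodelay}), the lower limit in (\ref{corrected}) is nonpositive by (\ref{exitbound}), and (\ref{formula}) follows from (\ref{projection}).
\end{proof}

\begin{remark}
 (i) The assertion of \cite[Lemma~9]{BT} at $\overline u$ implies (\ref{nodelay}).
 \newline
 (ii) If $U=-U$, then (\ref{formula}) and (\ref{claimed}) coincide.
 For other sets the sign must stay inside the projection, since $-P_U(q)$ need not belong to $U$.
 \newline
 (iii) The functional $u\mapsto J(u)-R(\overline u,u-\overline u)$ is the cost of the state (\ref{state}) with the horizon held fixed at $\tau^{\overline u}$.
 By Proposition~\ref{expansion}, its Fr\'echet gradient at $\overline u$ is $\overline u+q^{\overline u}$.
 So (\ref{formula}) is always the first order condition at $\overline u$ for this fixed horizon problem.
\end{remark}

\subsection{Failure of the Projection Formula}

We now show that (\ref{nodelay}) cannot be omitted.
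Let $\mathcal D$ be the unit disc in $\mathbb R^2$, let $m\in\mathbb N$ be arbitrary, and take
\[
 T=1,\qquad\alpha=\delta=\tfrac38,\qquad\beta=\gamma=0,\qquad\xi=0,\qquad F=I.
\]
These exponents satisfy (\ref{exponents}) as well as $\alpha<\frac12$ and $\gamma+\delta<\frac12$.
Let $j$ be the first positive zero of the Bessel function $\mathcal J_1$, and let $e$ be the multiple of the vector field
\[
 \mathcal J_1(j|x|)\,\frac{(-x_2,x_1)}{|x|}
\]
normalized by $|e|_\alpha=m$.
This field is smooth and divergence free, vanishes on $\partial\mathcal D$ and satisfies $-\Delta e=\lambda e$ with $\lambda=j^2$.
Moreover, $(e\cdot\nabla)e=-|e(x)|^2x/|x|^2$ is the gradient of a radial function.
Hence
\[
 Ae=\lambda e,\qquad B(e,e)=0,
\]
and $N$ vanishes on all multiples of $e$.
We set
\[
 \phi(t)=(1+\lambda t)e,\qquad c=\int_0^1(1+\lambda t)^2dt>1,\qquad U=\{\theta\phi:\theta\in[-3,3]\}.
\]
The set $U$ is closed, bounded, convex and symmetric, so (\ref{claimed}) and (\ref{formula}) coincide.
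With the choices of $G$ and $y_d$ below, all assumptions of \cite{BT} are met.

\begin{theorem}\label{counterexample}
 In this setting, let $G=0$ and $y_d(t)=2te+e'$, where $e'\in H$ is orthogonal to $e$ and $|e'|_0^2=16c|e|_0^2$.
 Then $\overline u=2\phi$ is the unique optimal control, whereas the right hand side of (\ref{claimed}) is zero.
 In particular, \cite[Theorem~10]{BT} is false.
\end{theorem}

\begin{proof}
 The control $\theta\phi$ produces the state $\theta te$ and the exit time $\tau_\theta=1/\max\{1,|\theta|\}$.
 Thus
 \begin{equation}\label{explicit}
  \frac{2J(\theta\phi)}{|e|_0^2}=\frac{(\theta-2)^2\tau_\theta^3}{3}+c\,(16\tau_\theta+\theta^2).
 \end{equation}
 For $|\theta|\leq1$, this is at least $16c$.
 For $|\theta|\geq1$, the inequality of arithmetic and geometric means gives $8/|\theta|+8/|\theta|+\theta^2\geq12$, with equality at $|\theta|=2$.
 The first term in (\ref{explicit}) vanishes only at $\theta=2$.
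 So the minimum is $12c$, and it is attained only at $\theta=2$.

 At $\overline u=2\phi$, we have $y-y_d=-e'$ and $B'(y)e=4tB(e,e)=0$.
 The process $h$ in (\ref{driver}) therefore satisfies
 \[
  \langle h,e\rangle=-\chi\big[\langle p,B'(y)e\rangle+\langle e',e\rangle\big]=0.
 \]
 Pairing (\ref{backward}) with the eigenfunction $e$ and conditioning on $\mathcal F_t$ gives $\langle p(t),e\rangle=0$.
 Hence $F^*A^{-2\beta}p=p$ is orthogonal to $U$, and $P_U(p)=0$.
\end{proof}

\begin{remark}
 Here the optimal trajectory crosses the sphere transversally, and the cost is smooth in $\theta$ near the optimum.
 We have $\Prob(\tau_\theta\neq\tau_2)=1$ for all $\theta\neq2$ near $2$, contrary to \cite[Lemmas~8 and~9]{BT}.
 For $u=3\phi$, the two terms in (\ref{corrected}) are $2c|e|_0^2$ and $-2c|e|_0^2$, so the exit time term is exactly what is missing.
 The projection formula does not imply global optimality either.
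 By (\ref{explicit}), the value $\theta=2/(1+3c)$ gives a local minimizer with exit time $T$.
 It satisfies (\ref{formula}) by Theorem~\ref{main}, but it is not optimal.
\end{remark}

The failure is not caused by the absence of noise.

\begin{proposition}\label{noisy}
 In the same setting, let $Q\neq0$, let $b$ be a standard real Brownian motion that is a coordinate of $W$ up to scaling, and define $G$ by $Gx\,dW=|e|_0^{-2}\langle x,e\rangle e\,db$.
 Let $y_d=e'$, where $e'\in H$ is orthogonal to $e$ and $|e'|_0^2=L|e|_0^2$.
 If $L$ is large enough, then optimal controls exist, and none of them satisfies (\ref{claimed}).
\end{proposition}

\begin{proof}
 The control $\theta\phi$ produces the state $\theta Xe$, where
 \[
  dX=(1+\lambda t-\lambda X)\,dt+X\,db,\qquad X(0)=0.
 \]
 We have $X\geq0$ and $\E X(t)=t$.
 With $\tau_\theta=\inf\{t:|\theta|X(t)>1\}\wedge1$,
 \[
  \frac{2J(\theta\phi)}{|e|_0^2}=\E\int_0^{\tau_\theta}(\theta^2X^2+L)\,dt+c\,\theta^2.
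 \]
 The diffusion coefficient of $X$ is nonzero at each positive level, so almost surely $X$ exceeds a given positive level immediately after reaching it.
 Hence $\theta\mapsto\tau_\theta$ is almost surely continuous at each given $\theta\neq0$.
 The same holds at $\theta=0$, since the paths are bounded.
 By dominated convergence, $J$ is continuous on the compact set $U$ and attains its minimum.

 Since $\E X(1)=1$, we have $\E\tau_2<1$.
 The above expression equals $L$ at $\theta=0$ and is at most $1+L\,\E\tau_2+4c$ at $\theta=2$.
 For large $L$, every optimal control $\overline u$ is therefore nonzero.
 Its state $y$ satisfies $B'(y)y=0$, so (\ref{linear}) holds with $w=y$ and $f=\overline u$.
 By (\ref{dualityeq}), we get $(p,\overline u)_{\UU}=\E\int_0^\tau|y|_0^2\,dt\geq0$.
 Thus $(\overline u+p,0-\overline u)_{\UU}<0$, and (\ref{projection}) shows that $\overline u\neq P_U(-p)=-P_U(p)$.
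\end{proof}

\section{Conclusion}

One estimate for the operator $K$ and the identification of its transpose yield the state, the adjoint state and the duality principle.
They also yield a first order expansion of the stopped cost, in which the motion of the exit time appears as a separate term.
Because of this term, the projection formula of \cite{BT} fails in general.
Every optimal control satisfies the corrected inequality (\ref{corrected}), and it satisfies the projection formula (\ref{formula}) if (\ref{nodelay}) holds.
We have not obtained an expression for the exit time term through an adjoint state for general noise.

\end{document}
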